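# Exponential complexity of simultaneous policy iteration for H∞ control of linear discrete-time systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous policy iteration, which is Newton's method for the game algebraic Riccati equation, underlies many Q-learning designs for H∞ control. It converges only locally, and damping is the usual remedy. This paper determines the worst-case cost of that remedy under exact policy evaluation. For every strictly feasible attenuation level, we prove that averaging successive Q-functions gives convergence from every stabilizing controller, provided that the initial Q-function and the step sizes are suitably chosen. Quadratic convergence begins after at most $\exp(90\chi^2n)$ evaluations, where $n$ is the state dimension and $\chi$ is a frequency-domain condition number of the game and the initialization. We then prove that the exponential is unavoidable. We construct stable plants, with $\Theta(n)$ inputs and an arbitrarily large attenuation margin, on which the iteration started from zero gains needs $2^{cn}$ steps to halve its gain error, where $c>0$ depends on the margin. This holds for every sequence of step sizes in $[0,2]$, common to both players, that keeps the policy pairs stabilizing. The start is moreover the exact solution of a game with an arbitrarily close state weight. For fixed $\chi>1$, the worst-case complexity of the averaged iteration under the best such step sizes is therefore $2^{\Theta(n)}$.

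**Key words:** H∞ control; Zero-sum dynamic game; Policy iteration; Minimax Q-learning; Damped Newton method; Iteration complexity

## 1 Introduction

Policy iteration (PI) is a basic tool of reinforcement learning and adaptive dynamic programming. For the linear quadratic regulator, it converges from any stabilizing gain, and all its iterates are stabilizing (Hewer, 1971). H∞ control replaces the regulator by a zero-sum game between a controller and a disturbance (Başar and Bernhard, 1995). Convergence guarantees are available for methods that solve a one-player problem inside each outer step (Lanzon et al., 2008; Zhang et al., 2019).

To remove the inner loop, Wu and Luo (2013) evaluated a pair of policies and improved both at once. This simultaneous iteration is the basis of the model-free designs of Kiumarsi et al. (2017), Luo et al. (2021), Li et al. (2022), and Wu et al. (2026). Li et al. (2022) proved that it is Newton's method for the game algebraic Riccati equation (GARE), and inferred convergence from all stabilizing gains. That inference fails (Remark 1), in line with the known difficulties of Newton's method for indefinite Riccati equations (Lanzon et al., 2008).

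The natural repair is a step size. Benner and Byers (1998) introduced exact line search for Riccati equations, and Wang (2024) proposed damped PI for H∞ control. For finite Markov games, Badger et al. (2025) studied the convergence of PI with line search. Lee (2027) proved convergence of a different single-loop H∞ method, which takes Bellman steps in place of policy evaluations. To our knowledge, it has remained unknown whether good step sizes make simultaneous PI efficient for linear quadratic games. Exponential lower bounds for strategy iteration, such as that of Friedmann (2011), concern finite games and combinatorial switching rules.

This paper contains three results:

1. PI with Q-function averaging converges from every stabilizing controller, for a suitable initial Q-function and explicit step sizes. The iteration bound depends only on $n$ and a condition number $\chi$ (Theorem 1 and Corollary 1).
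2. No step-size rule with values in $[0,2]$ that preserves stability makes the method polynomial. On a family of plants with rational data of polynomial length, exponentially many steps are needed from zero gains, whether one averages the Q-functions or the policies (Theorem 2).
3. For Q-function averaging and fixed $\chi>1$, the two bounds match up to the constant in the exponent (Corollary 2).

We view PI as Newton's method for a factorization problem. This view goes back to Wilson (1972) for spectral factorization; see Böttcher and Halwass (2013) for Wiener–Hopf factorization. Widely separated scales were used by Allamigeon et al. (2018) to obtain lower bounds for interior-point methods. Our construction also separates scales, and then solves the limiting iteration by means of power series with nonnegative coefficients.

**Notations:** $\|\cdot\|$ is the spectral norm, $|\cdot|$ is the Euclidean norm, and $\dagger$ is the conjugate transpose. For a function $F$ on the unit circle, $\|F\|_\infty$ is the supremum norm, $\|F\|_2$ is the normalized $L_2$ norm, and $[F]_+$ is the part of its Fourier series with strictly positive frequencies. "The disk" is $|z|\le1$, and "the exterior" is $|z|\ge1$ together with $\infty$. $E_{ik}$ is a matrix unit.

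## 2 Problem statement

Consider the system and cost

$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad \sum_{k\ge0}\left(x_k^{\rm T}Sx_k+u_k^{\rm T}Ru_k-\gamma^2w_k^{\rm T}w_k\right),$$

where $x_k\in\mathbb R^n$ and $S,R>0$. The control $u$ minimizes and the disturbance $w$ maximizes. Put

$$v=(u,w),\quad N=[B\ \ D],\quad J_0={\rm diag}(R,-\gamma^2I),\quad J={\rm diag}(I,-I).$$

We assume that $(A,N)$ is controllable and that $\gamma$ is strictly feasible. The latter means that some stabilizing state feedback for $u$ makes the $\ell_2$ gain from $w$ to $(S^{1/2}x,R^{1/2}u)$ smaller than $\gamma$.

A policy pair $v=-Kx$ is *stabilizing* if $A_K=A-NK$ is Schur stable. With $H(P)=J_0+N^{\rm T}PN$ and $C(P)=N^{\rm T}PA$, the GARE is

$$P=S+A^{\rm T}PA-C(P)^{\rm T}H(P)^{-1}C(P).\tag{1}$$

It has exactly one symmetric solution for which $K^*=H(P)^{-1}C(P)$ is stabilizing, and $K^*$ is the saddle gain (Stoorvogel and Weeren, 1994; Başar and Bernhard, 1995).

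The value matrix of a stabilizing pair solves

$$P_K=S+K^{\rm T}J_0K+A_K^{\rm T}P_KA_K.\tag{2}$$

The matrices $H_K=H(P_K)$ and $C_K=C(P_K)$ are the blocks of its Q-function that Q-learning uses for improvement. We assume that they are obtained exactly.

**Algorithm 1** Damped simultaneous policy iteration

1. Choose a stabilizing $K^1$ and, for rule Q, an invertible symmetric $H^1$. Set $l=1$.
2. Evaluate $H_K$ and $C_K$ at $K=K^l$.
3. Choose $t_l\in[0,2]$. Set $H^{l+1}=(1-t_l)H^l+t_lH_K$ (rule Q) or $H^{l+1}=H_K$ (rule P), and
$$K^{l+1}=K^l+t_l(H^{l+1})^{-1}(C_K-H_KK^l).\tag{3}$$
4. Increase $l$ and return to step 2.

For $t_l=1$, both rules give the iteration of Li et al. (2022). Rule P averages the old and the improved policies. Rule Q averages the Q-functions. If $H^1=H(P^1)$ and $H^1K^1=C(P^1)$, rule Q is the damped Newton method $P^{l+1}=(1-t_l)P^l+t_lP_{K^l}$ for Eq. (1).

A finite or infinite run is *admissible* if all its $H^l$ are invertible and all its $K^l$ are stabilizing. Stability is what guarantees that the solution of Eq. (2) is the cost of the pair.

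**Remark 1** Full steps can fail even for $n=1$. Take $A=B=D=1$, $S=4$, $R=7$, and $\gamma^2=56$. Eq. (1) has the stabilizing solution $8$ and the other solution $-4$. The pair $K=(4/7,3/7)^{\rm T}$ has $A_K=0$ and $P_K=-4$. One step thus leads to a fixed point of Eqs. (2) and (3) whose closed-loop pole is $2$.

## 3 Policy iteration in the frequency domain

Fix a stabilizing reference gain $K^0$, used only in the analysis, and define

$$\Phi(z)=z(I-zA_{K^0})^{-1}N,\qquad W_K=I+(K-K^0)\Phi,$$

$$\Pi=\Phi^\dagger S\Phi+(I-K^0\Phi)^\dagger J_0(I-K^0\Phi)\qquad(|z|=1).$$

The function $\Pi$ is the Popov function of the game. By controllability, $\|K\Phi\|_\infty$ is a norm on gains. We have

$$\det W_K=\frac{\det(I-zA_K)}{\det(I-zA_{K^0})},\qquad \Phi W_K^{-1}=z(I-zA_K)^{-1}N.\tag{4}$$

Hence $K$ is stabilizing exactly when $W_K$ is invertible on the disk.

**Lemma 1** Let $K$ be stabilizing, $W=W_K$, and $G=(C_K-H_KK)\Phi$. Then

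$$\Pi=W^\dagger H_KW+W^\dagger G+G^\dagger W.\tag{5}$$

With $V=W^{-1}$, the matrix $H_K$ is the mean of $V^\dagger\Pi V$, and $GV=[V^\dagger\Pi V]_+$. Under rule Q, the functions $W^l=W_{K^l}$ and $\Pi^l=(W^l)^\dagger H^lW^l$ satisfy

$$\Pi^{l+1}=(1-t_l)\Pi^l+t_l\Pi+t_l^2G^\dagger(H^{l+1})^{-1}G,\tag{6}$$

where $G$ is taken at $K^l$.

**Proof** For $x'=Ax+Nv$, expansion about $v=-Kx$ gives

$$x^{\rm T}Sx+v^{\rm T}J_0v+x'^{\rm T}P_Kx'-x^{\rm T}P_Kx=(v+Kx)^{\rm T}\big(H_K(v+Kx)+2(C_K-H_KK)x\big).$$

In the Hermitian form of this identity, put $x=\Phi\xi$ and $v=\xi-K^0x$. Then $x'=x/z$ and $v+Kx=W\xi$, which gives Eq. (5). It follows that $V^\dagger\Pi V=H_K+GV+(GV)^\dagger$, where $GV$ is analytic on the disk and vanishes at $0$. Finally, Eq. (3) gives $W^{l+1}=W^l+t_l(H^{l+1})^{-1}G$. Expanding $\Pi^{l+1}$ and using Eq. (5) gives Eq. (6). ∎

## 4 Global convergence of the damped iteration

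**Definition 1** Let $\chi\ge1$. A Hermitian function $\Gamma$ on the circle, partitioned according to $(u,w)$, is *$\chi$-regular* if

$$\|\Gamma\|_\infty\le\chi,\qquad \Gamma_{uu}\ge\chi^{-1}I,\qquad \Gamma_{ww}\le-\chi^{-1}I.$$

These functions form a convex set, and they satisfy

$${\rm Re}\langle\Gamma f,Jf\rangle\ge\chi^{-1}\|f\|_2^2.\tag{7}$$

We say that a function has *order $n$* if it is a matrix polynomial of degree at most $n$ divided by $\prod_{j=1}^n(1-\bar\alpha_jz)$, with all $|\alpha_j|<1$. Its quotient by the Blaschke product $\mathcal B(z)=\prod_j(z-\alpha_j)/(1-\bar\alpha_jz)$ is analytic on the exterior. By Eq. (4), $W$ and $GV$ in Lemma 1 have order $n$.

Two estimates are needed. The last bound in the first one is of a classical kind (cf. Glover, 1984).

**Lemma 2** Let $F$ be a rational matrix function with $F/\mathcal B$ analytic on the exterior. For $|\zeta|<1$, put $m_\zeta(z)=(z+\zeta)/(1+\bar\zeta z)$ and $\vartheta(\zeta)=(1-|\mathcal B(\zeta)|^2)^{1/2}$. Then, for all vectors $\xi$ and all $|z|=1$,

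$$\|[F\circ m_\zeta]_+\xi\|_2\le\vartheta(\zeta)\|F\|_\infty|\xi|,\qquad \int_0^1\frac{\vartheta(rz)}{1-r^2}\,{\rm d}r\le\pi n,\qquad \|[F]_+\|_\infty\le\pi n\|F\|_\infty.$$

**Proof** The function $F_0=(F/\mathcal B)\circ m_\zeta$ has no positive frequencies. Hence $[F\circ m_\zeta]_+=[(\mathcal B\circ m_\zeta-\mathcal B(\zeta))F_0]_+$. The scalar factor has $L_2$ norm $\vartheta(\zeta)$, which proves the first bound.

Next, $\vartheta$ is at most the sum of the corresponding quantities for the $n$ factors of $\mathcal B$. With $r=\tanh s$ and $|\alpha_j|=\tanh s_j$, the $j$th one is at most ${\rm sech}(s-s_j)$, whose integral over $\mathbb R$ is $\pi$. This proves the second bound.

The coefficient of $z$ in $[F\circ m_\zeta]_+$ is $(1-|\zeta|^2)[F]_+'(\zeta)$. Bounding it by the first estimate and integrating along a radius proves the third. ∎

**Lemma 3** Let $W$ have order $n$, be invertible on the disk, and satisfy $W(0)=I$. If $H$ is constant and $\Gamma=W^\dagger HW$ is $\chi$-regular, then

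$$\|H^{-1}\|\le\chi,\qquad \|W\|_\infty,\ \|W^{-1}\|_\infty\le\exp(\pi\chi^2n).$$

**Proof** Let $V=W^{-1}$. The function $\Gamma V\xi=W^\dagger H\xi$ has mean $H\xi$ and no positive frequencies. Inequality (7) gives

$$\chi^{-1}|\xi|^2\le\chi^{-1}\|V\xi\|_2^2\le{\rm Re}\langle\Gamma V\xi,JV\xi\rangle={\rm Re}(\xi^\dagger JH\xi),$$

so $\|H^{-1}\|\le\chi$.

Now let $g=(V\circ m_\zeta)W(\zeta)\xi-\xi$. It has only positive frequencies, whereas $(\Gamma\circ m_\zeta)(g+\xi)$ has none. Therefore

$$\langle(\Gamma\circ m_\zeta)g,Jg\rangle=-\langle[\Gamma\circ m_\zeta]_+\xi,Jg\rangle.$$

Inequality (7) and Lemma 2 give $\|g\|_2\le\chi^2\vartheta(\zeta)|\xi|$. Taking the coefficient of $z$ in $g$, we obtain

$$\|V'(\zeta)W(\zeta)\|\le\chi^2\vartheta(\zeta)/(1-|\zeta|^2).$$

Apply Gronwall's inequality along radii to $V'=(V'W)V$ and $W'=-W(V'W)$, and use Lemma 2 again. ∎

**Theorem 1** Suppose that $\Pi$ and $\Pi^1$ are $\chi$-regular for some stabilizing $K^0$. Put

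$$\Lambda={\rm e}^{80\chi^2n},\qquad \tau=\frac1{16\chi^3\Lambda},\qquad l_0=\left\lceil\frac2\tau\ln(8\chi^2\Lambda)\right\rceil\le{\rm e}^{90\chi^2n}.$$

Use rule Q with $t_l=\tau$ for $l\le l_0$ and $t_l=1$ afterwards. Then the run is admissible, and

$$\|(K^{l_0+1+i}-K^*)\Phi\|_\infty\le2^{-2^i}\qquad(i\ge0).$$

**Proof** Let $\omega_l=\|\Pi-\Pi^l\|_\infty$ and $M={\rm e}^{4\pi\chi^2n}$, so that $4\pi^2\chi n^2M^6\le\Lambda$.

Consider one step, assuming that $K=K^l$ is stabilizing, $\Pi^l$ is $2\chi$-regular, and $\Lambda t_l\omega_l\le1/4$. Lemma 3 bounds $W^l$ and its inverse $V$ by $M$. Since

$$V^\dagger(\Pi-\Pi^l)V=H_K-H^l+GV+(GV)^\dagger,$$

taking the mean and using Lemma 2 give

$$\|H_K-H^l\|\le M^2\omega_l,\qquad \|GV\|_\infty\le\pi nM^2\omega_l.$$

As $\|(H^l)^{-1}\|\le2\chi$, we get $\|(H^{l+1})^{-1}\|\le4\chi$ and $\|t_l(H^{l+1})^{-1}GV\|_\infty<1$. Thus $W^{l+1}=(I+t_l(H^{l+1})^{-1}GV)W^l$ is invertible on the disk, and $K^{l+1}$ is stabilizing. Moreover, using Eq. (6),

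$$\|W^{l+1}-W^l\|_\infty\le\Lambda t_l\omega_l,\qquad \|\Pi^{l+1}-(1-t_l)\Pi^l-t_l\Pi\|_\infty\le\Lambda t_l^2\omega_l^2.\tag{8}$$

For $l\le l_0+1$, we claim that

$$\omega_l\le2\chi(1-\tau/2)^{l-1},\qquad \|\Pi^l-\Pi-(1-\tau)^{l-1}(\Pi^1-\Pi)\|_\infty\le\frac1{4\chi}.$$

Both bounds hold for $l=1$. If they hold at $l$, then $\Pi^l$ is $2\chi$-regular by convexity, and $\Lambda\tau\omega_l\le1/8$. The last quantity in (8) is then at most both $\tau\omega_l/2$ and $\tau/(4\chi)$, which proves the bounds at $l+1$.

Hence $\Lambda\omega_{l_0+1}\le1/(4\chi)$. From then on, (8) gives $\Lambda\omega_{l+1}\le(\Lambda\omega_l)^2$, and the assumptions of the one-step argument persist. Summing the first bound in (8), we see that $K^l$ has a limit $K$, with error at most $2\cdot4^{-2^i}\le 2^{-2^i}$ at $l=l_0+1+i$.

The inverses of $W^l$ and $H^l$ stay bounded, so $K$ is stabilizing and $H_K$ is invertible. Since $G\to0$, we have $C_K=H_KK$. Eq. (2) then becomes Eq. (1), and $K=K^*$. ∎

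**Corollary 1** Let $K^1$ consist of any stabilizing controller gain and the zero disturbance gain. Let $H^1={\rm diag}(\eta I,-\gamma^2I)$, with $\eta>0$ small enough. Then Theorem 1 applies for some $\chi$.

**Proof** Let $K^0$ consist of a controller with closed-loop gain below $\gamma$ and the zero disturbance gain. Then $\Pi_{ww}<0$, and $\Pi_{uu}>0$ because $S,R>0$. The second block row of $W^1$ is $[0\ \ I]$, so $W^1_{uu}$ is invertible. Thus $\Pi^1_{uu}=\eta(W^1_{uu})^\dagger W^1_{uu}>0$, and $\Pi^1_{ww}=\eta(W^1_{uw})^\dagger W^1_{uw}-\gamma^2I<0$ for small $\eta$. Compactness of the circle provides $\chi$. ∎

**Remark 2** Without a disturbance player, the hypotheses of Lemma 3 imply $\chi^{-1}I\le H\le\chi I$, so $W$ and $W^{-1}$ are bounded by $\chi$. The same proof then gives an iteration bound polynomial in $n$ and $\chi$. The next section shows that no such bound holds for two players.

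## 5 An exponential lower bound for all step-size rules

Fix $\varepsilon$ with $1/\varepsilon$ an integer at least $2$. For $d\ge3$, put

$$\mu=\varepsilon^3/32,\qquad \Omega=2^{21}/\mu,\qquad X=\Omega\sum_{i=1}^{d-1}E_{i,i+1}\in\mathbb R^{d\times d}.$$

Constants and polynomials in $d$ may depend on $\varepsilon$. We first analyze Newton's method on a chain of matrix equations, and then build a game on which Algorithm 1 follows that chain.

### 5.1 A chain of matrix equations

The chain has links $j=1,\dots,\nu$. Each is a *left* or a *right* link and carries a $d\times d$ matrix $a_j$:

- For $i=1,\dots,d-1$ in turn, repeat the following pair $\Omega/\mu$ times: a right link with $a_j=I+\mu E_{i,i+1}$, and then a left link with $a_j=I$.
- For $s=1,\dots,d-1$, append a left link with $a_j=I-\mu E_{s+1,1}$, called *test link $s$*.

Thus $\nu=\Theta(d)$. With $a_0=I$, every difference $a_j-a_{j-1}$ has rank one.

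The equations are $y_jr_j=a_j$, with $y_0=r_0=I$. At a right link, $y_j=y_{j-1}$ and $r_j$ is a new unknown. At a left link, $r_j=r_{j-1}$ and $y_j$ is a new unknown. Let $\theta$ list the unknowns. The Newton direction $\dot\theta=\mathcal N(\theta)$ solves

$$y_jr_j+y_j\dot r_j+\dot y_jr_j=a_j,\qquad \dot y_0=\dot r_0=0.\tag{9}$$

The *chain iteration* is $\theta^{l+1}=\theta^l+t_l\mathcal N(\theta^l)$, started with all unknowns equal to $I$. Its progress is measured by

$$\lambda_1=0,\qquad \delta_l=t_l(1-\lambda_l),\qquad \lambda_{l+1}=\lambda_l+\delta_l.$$

When $l$ is suppressed, a prime denotes the next iterate.

**Lemma 4** The chain iteration is defined for all step sizes. All $r_j$, and all $y_j$ outside the test links, are unit upper triangular, with strictly upper triangular directions. At a left link that is not a test link,

$$y_j=I-\lambda X_j,\qquad \dot y_j=-(1-\lambda)X_j,\qquad X_j=\sum_{k\le j}(a_k-I).$$

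At the last such link, $X_j=X$.

**Proof** We use induction over the pairs of links, starting from $X_0=0$. Suppose the assertion holds up to link $j$, and the next pair uses $E=\mu E_{i,i+1}$. For $r=r_{j+1}$, Eq. (9) reads

$$\dot r=(I-\lambda X_j)^{-1}\big(E+X_j-(I-X_j)(r-I)\big).\tag{10}$$

Row $i+1$ of both $X_j$ and $E$ is zero. By induction on $l$, the matrices $r-I$ and $\dot r$ are strictly upper triangular with zero row $i+1$. Hence $Er=E$ and $E\dot r=0$.

Replacing $(y_j,\dot y_j)$ by $(y_j-\lambda E,\ \dot y_j-(1-\lambda)E)$ therefore lowers the left side of Eq. (9) from $I+E$ to $I$. Since $r$ is invertible, induction on $l$ identifies this pair with $(y_{j+2},\dot y_{j+2})$. The test links require only the inverse of the last $r_j$. ∎

**Lemma 5** Let $t_l\in[0,2]$, $\lambda_l\le1/32$ for $l\le L$, and $\lambda_{L+1}>1/32$. If $\det y_j^l\ge-1$ for every test link $j$ and all $l\le L+1$, then $L>2^d$.

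**Proof** We work in the commutative ring of polynomials in $X$, in which $X^d=0$. A subscript $s$ on such a polynomial denotes the coefficient of $X^s$, and $\succeq$ compares all coefficients.

*Step 1: recursions.* Let $\rho=r_\nu$, and put

$$b=1-(1-X)\rho,\qquad p=(1-\lambda X)\rho,\qquad Y=\dot\rho\rho^{-1}.$$

Eq. (9) at the last link before the tests says $(1-\lambda X)\dot\rho=b$. Thus all these matrices lie in the ring. Initially $b=X$ and $p=1$, and

$$b'=b\Big(1-t+\frac{\delta X}{1-\lambda X}\Big),\qquad 1-p'=(1-t)(1-p)+\frac{t\delta Xb}{1-\lambda X},\qquad Y=\frac bp.\tag{11}$$

In particular, $p_0=1$ and $Y\equiv(1-\lambda)X\pmod{X^2}$.

At a test link, Eq. (9) gives $y_j=f+a_jg$, where initially $f=1$ and $g=0$, and

$$f'=f(1-t-tY),\qquad g'=g(1-t-tY)+t/\rho.\tag{12}$$

Here $f_0=1-\lambda$ and $g_0=\lambda$. Put $U=g/(f+g)$. At test link $s$,

$$\det y_j=\det(I-\mu E_{s+1,1}U)=1-\mu\Omega^sU_s.$$

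The hypothesis therefore gives

$$U_s\le2\mu^{-1}\Omega^{-s}\qquad(1\le s<d,\ \ l\le L+1).\tag{13}$$

*Step 2: every step is short.* Put $q=(f+g)\rho$ and $\psi=f\rho$. Since $\rho'=\rho(1+tY)$,

$$q'=\big(q(1-t-tY)+t\big)(1+tY),\qquad \psi'=\psi(1-t-t^2Y-t^2Y^2).\tag{14}$$

Thus $q\equiv1\pmod{X^2}$ at every iteration. From $U=1-\psi/q$ we obtain

$$U_1'=(1-t)U_1+\delta^2.$$

For $l<L$ we have $t_l\le1/31$, so $U_1\ge0$ up to iteration $L$. By (13), $U_1\le2^{-20}$ up to iteration $L+1$. Since $t_l\le2$, it follows that $\delta_l^2\le2^{-19}$ for all $l\le L$. Consequently $\delta_l\le2^{-9}$, $t_l<1$, and $\lambda_{L+1}<1/2$.

The steps starting with $\lambda\in[2^{-7},2^{-6})$ have total increment at least $2^{-8}$. So do those starting with $\lambda\in[2^{-6},2^{-5}]$. Hence there are $i<k\le L$ with

$$\lambda_i\ge2^{-7},\qquad \delta_i,\ \delta_k\ge2^{-8}/L.\tag{15}$$

*Step 3: errors cannot cancel.* As all $t_l<1$, Eq. (11) gives $b\succeq0$ and $1-p\succeq0$. Hence $1/p\succeq1$ and $Y\succeq b$. Eq. (14) now gives $1/\psi\succeq1$. Define

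$$T=\frac1{1-U}=1+\frac gf.$$

By Eq. (12),

$$T'=T+\frac{t(1+tY)}{\psi'}\succeq T+t^2b.$$

At iteration $k$, write $b$ as $X$ times the product of the factors in Eq. (11). Keep the fraction in factor $i$ and the constants in all the others. This shows that $b\succeq(1-\lambda_k)\delta_iX^2/(1-\lambda_iX)$. At iteration $L+1$ we therefore have $T\succeq0$ and, by (15),

$$T_{d-1}\ge t_k^2(1-\lambda_k)\delta_i\lambda_i^{d-3}\ge2^{-7d-4}L^{-3}.\tag{16}$$

*Step 4: comparison.* At the same iteration, $T_0=1/(1-\lambda)\le2$. The identity $(1-U)T=1$, together with $T\succeq0$ and (13), gives

$$\Omega^sT_s\le\frac4\mu\sum_{j<s}\Omega^jT_j\qquad(1\le s<d).$$

Thus $\Omega^sT_s\le2(5/\mu)^s$, and $T_{d-1}\le2^{19-18d}$. With (16), this yields $L^3\ge2^{11d-23}>2^{3d}$. ∎

**Lemma 6** If the step sizes are nonnegative and $\lambda_1,\dots,\lambda_l\le1/32$, then every matrix in $\theta^l$ has norm at most $4(\Omega/2)^{d-1}$.

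**Proof** Let $\|F\|_\circ=\|\mathcal D^{-1}F\mathcal D\|$, where $\mathcal D={\rm diag}((2/\Omega)^i)$. Then $\|F\|\le(\Omega/2)^{d-1}\|F\|_\circ$. In Eq. (10), $\|X_j\|_\circ\le2$ and $\|E\|_\circ\le1$, so $\|\dot r\|_\circ\le9$ as long as $\|r-I\|_\circ\le1/2$. This condition persists because $\sum_{i<l}t_i\le1/31$. Hence $\|\rho^{-1}\|_\circ\le2$ and $\|Y\|_\circ\le18$. Eq. (12) gives $\|f\|_\circ\le2$ and $\|g\|_\circ\le1$. The claim follows from Lemma 4 and from $y_j=f+a_jg$ at the test links. ∎

### 5.2 Construction of the game

Let $\kappa=2^{-{\rm poly}(d)}\le1/32$ be a power of two, to be fixed below, and define

$$\varphi_j(z)=\frac{\kappa^jz}{1-(1-\kappa^j)z}.$$

On the circle, set $e_0=1$, $e_j=\varphi_j$ at right links, and $e_j=\overline{\varphi_j}$ at left links. These rational functions are linearly independent and bounded by $1$. Put

$$a(z)=I+\sum_{j=1}^\nu(a_j-a_{j-1})e_j(z).\tag{17}$$

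We use the reference gain $K^0=0$ and the orthogonal input coordinates $v_\pm=(u\pm w)/\sqrt2$.

**Lemma 7** There is a game with $d$ inputs per player, $n=\nu+2d$ states, Schur stable $A$, and rational $A,B,D,S,R,\gamma^2$ of ${\rm poly}(d)$ bits, which satisfies the assumptions of Section 2 and has the following properties:

1. $\|\Pi-J\|_\infty\le7\mu$, and $\Pi=\begin{bmatrix}0&a^\dagger\\a&0\end{bmatrix}$ in the coordinates $(v_+,v_-)$.
2. $\|S^{1/2}(zI-A)^{-1}D\|_\infty\le\varepsilon\gamma$ and $\|S^{1/2}(zI-A)^{-1}BR^{-1/2}\|_\infty\le\varepsilon$.
3. There is $\hat S>0$ with $(1-\varepsilon)\hat S\le S\le(1+\varepsilon)\hat S$ such that the stabilizing solution $\hat P$ of the GARE with weight $\hat S$ has $H(\hat P)=J$ and $C(\hat P)=0$.

**Proof** Let $|z|=1$ and $\omega=|1-z|$. The denominator of $\varphi_j$ has modulus at least $\max(\kappa^j,\omega/\sqrt2)$. Hence $|1-e_j|\le\omega/\kappa^j$ if $\kappa^j\ge\omega$, and $|e_j|\le\sqrt2\kappa^j/\omega$ otherwise. These errors sum to at most $3$. With $e_{\nu+1}=0$, we get $\sum_{j=1}^\nu|e_j-e_{j+1}|\le7$. Summation by parts gives $\|a-I\|_\infty\le7\mu$.

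Write $a_j-a_{j-1}=\alpha_j\beta_j^{\rm T}$, with rational vectors of norm between $\mu$ and $2$ and entries of bounded bit length. Introduce scalar filters

$$\xi_j'=(1-\kappa^j)\xi_j+\kappa^j\cdot\begin{cases}\beta_j^{\rm T}(u+w)&\text{at right links},\\ \alpha_j^{\rm T}(u-w)&\text{at left links}.\end{cases}$$

Write them as $\xi'=\bar A\xi+\bar Nv$. This pair is controllable, since the poles are distinct and no row of $\bar N$ vanishes. Set

$$A=\begin{bmatrix}\bar A&\bar N\\0&0\end{bmatrix},\qquad N=\begin{bmatrix}0\\I\end{bmatrix},\qquad\text{so that}\qquad \Phi=z\begin{bmatrix}z(I-z\bar A)^{-1}\bar N\\I\end{bmatrix}.\tag{18}$$

Then $(A,N)$ is controllable and $\|\Phi\|_\infty\le{\rm poly}(d)$. Let $\Xi$ be the symmetric matrix of the following quadratic form in $(\xi,v)$:

$$\sum_{\rm right}\xi_j\alpha_j^{\rm T}(u-w)+\sum_{\rm left}\xi_j\beta_j^{\rm T}(u+w).$$

The Hermitian form of $F=\Phi^\dagger\Xi\Phi$ is $2{\rm Re}\,v_-^\dagger(a-I)v_+$. Thus $\|F\|_\infty\le7\mu$.

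We use the Kalman–Yakubovich–Popov lemma (Rantzer, 1996) in the following form. For a controllable pair $(\bar A,\bar N)$ with $\bar A$ Schur stable, and a real symmetric $Q$ with $\Phi^\dagger Q\Phi\ge0$ on the circle, there is a real symmetric $P$ such that $Q+\mathcal L(P)\ge0$, where

$$\mathcal L(P)={\rm diag}(P,0)-[\bar A\ \ \bar N]^{\rm T}P[\bar A\ \ \bar N].$$

Note that $\Phi^\dagger\mathcal L(P)\Phi=0$ for every $P$. With $\eta=\mu/\|\Phi\|_\infty^2$, we obtain matrices

$$S_\pm=8\mu NN^{\rm T}\pm\Xi+\mathcal L(P_\pm)\ge\eta I,\qquad \Phi^\dagger S_\pm\Phi=8\mu I\pm F.$$

They can be made rational. The controllability Gramian $\mathcal G$ of $(A,N)$ is positive definite and solves a nonsingular rational linear system of polynomial bit length. Hence $\mathcal G\ge2^{-{\rm poly}(d)}I$. Since ${\rm tr}(S_\pm\mathcal G)=O(d)$, we have $\|S_\pm\|\le2^{{\rm poly}(d)}$. The upper left block of $S_\pm$ is $P_\pm-\bar A^{\rm T}P_\pm\bar A$, so $\|P_\pm\|\le2^{{\rm poly}(d)}$ as well. Rounding $P_\pm$ to polynomially many bits preserves $S_\pm>0$ and the frequency identity.

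Finally, put $\sigma=8\mu/\varepsilon=\varepsilon^2/4$ and

$$\hat S=\frac{S_++S_-}{2\varepsilon},\qquad S=\hat S+\frac{S_+-S_-}2,\qquad R=(1-\sigma)I,\qquad \gamma^2=1+\sigma.$$

Then $\Phi^\dagger S\Phi=\sigma I+F$ and $\Pi=J+F$, which proves property 1. Property 2, and with it strict feasibility, follows from $\sigma I+F\le2\sigma I$. The comparison of $S$ with $\hat S$ follows from $S_\pm>0$. For the weight $\hat S$ the Popov function is $J$. Lemma 1 at $K=0$ then gives $H_K=J$ and $C_K=0$, which proves property 3. ∎

### 5.3 Analysis of policy iteration on the game

Given a list $\theta$, define $y(z)$ and $r(z)$ from $(y_j)$ and $(r_j)$ as in Eq. (17), and put

$$W(\theta)={\rm diag}\big(r(z),\,y(z)^\dagger\big).$$

This function involves only constants and the $\varphi_j$, so it extends analytically to the disk. At $z_j=1-\kappa^{j+1/2}$, the value $\varphi_i(z_j)$ is within $\sqrt\kappa$ of $1$ for $i\le j$, and within $\sqrt\kappa$ of $0$ for $i>j$. Consequently

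$$\|W(\theta)(z_j)-{\rm diag}(r_j,y_j^{\rm T})\|\le{\rm poly}(d)(1+|\theta|)\sqrt\kappa.\tag{19}$$

Below, $M$ denotes a bound of the form $2^{{\rm poly}(d)}$ that is independent of $\kappa$ and of the step sizes, and may grow from line to line. We fix $\kappa$ at the end, so that $M\sqrt\kappa$ is small for each of the finitely many bounds used.

**Lemma 8** Consider an admissible run on the game of Lemma 7, under either rule, with $K^1=0$ and $H^1=J$. In the coordinates $(v_+,v_-)$, we have $W^l=W(\tilde\theta^l)$ for real lists $\tilde\theta^l$. Suppose that the run makes at least $L$ steps, where $L\le2^d$ and $\lambda_l\le1/32$ for $l\le L$. Then the chain iteration with the same step sizes satisfies

$$|\theta^l|\le M,\qquad |\tilde\theta^l-\theta^l|\le\sqrt\kappa\qquad(l\le L+1).$$

**Proof** *Structure.* Suppose that $W^l$ has the stated form and $H^l$ has zero diagonal blocks, as is true for $l=1$. Then $V^\dagger\Pi V$ has zero diagonal blocks. By Lemma 1, we may write

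$$H_K=\begin{bmatrix}0&h^{\rm T}\\h&0\end{bmatrix},\qquad G=\begin{bmatrix}0&\dot y^\dagger\\\dot r&0\end{bmatrix},\qquad yhr+y\dot r+\dot yr=a.\tag{20}$$

The functions $y^{-1}$ and $\dot y$ are analytic on the exterior. Hence $\dot r=y^{-1}(a-yhr-\dot yr)$ is finite at infinity, and its only exterior singularities are simple poles at those of the right-link $\varphi_j$. It is analytic on the disk and vanishes at $0$. It is therefore a linear combination of these $\varphi_j$, with real matrix coefficients. Exchanging the disk and the exterior shows that $\dot y$ is a combination of the left-link $e_j$.

Let $\dot r_j$ and $\dot y_j$ be the partial sums of these coefficients. The matrix $H^{l+1}$ has zero diagonal blocks; call its lower left block $h^{l+1}$. Eq. (3) becomes

$$r_j'=r_j+t(h^{l+1})^{-1}\dot r_j,\qquad y_j'=y_j+t\dot y_j(h^{l+1})^{-1}.\tag{21}$$

This proves the first assertion.

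*One step.* For links $i,j$ of opposite types, partial fractions give

$$e_ie_j=\frac{\kappa^{i+j}+\kappa^j(1-\kappa^i)e_i+\kappa^i(1-\kappa^j)e_j}{\kappa^i+\kappa^j-\kappa^{i+j}}.$$

The coefficients differ by $O(\kappa)$ from those of $e_{\max(i,j)}$. Expand the last equation in (20) in $e_0,\dots,e_\nu$, and sum the coefficients of index at most $j$. We obtain a square linear system for $(h,\dot\theta)$. Its matrix is within ${\rm poly}(d)(1+|\tilde\theta^l|)^2\kappa$ of that of

$$y_jhr_j+y_j\dot r_j+\dot y_jr_j=a_j\qquad(0\le j\le\nu).\tag{22}$$

In Eq. (22), the case $j=0$ gives $h=I$, and the other cases give Eq. (9).

Order the scalar unknowns by link, with $h$ first. Within $r_j$, take the rows from bottom to top; within $y_j$, take the columns from left to right. At a chain iterate $\theta^l$ with $l\le L$, Lemmas 4 and 6 show that the matrix of Eq. (22) is unit triangular with entries at most $M$. Its inverse is thus bounded by $M$. This gives $|\theta^{l+1}|\le M$. It also shows that $\mathcal N$ and its first two derivatives are bounded by $M$ within distance $1/M$ of $\theta^l$.

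Let $\Delta_l=\tilde\theta^l-\theta^l$, and suppose $|\Delta_i|\le\sqrt\kappa$ for $i\le l$. The true system then has the unique solution

$$h=I+O(M\kappa),\qquad \dot\theta=\mathcal N(\tilde\theta^l)+O(M\kappa).$$

Since $|1-t_i|\le1$ and $\sum_{i\le L}t_i\le3$, both rules give $h^{l+1}=I+O(M\kappa)$. With $\mathcal J_l$ the Jacobian of $\mathcal N$ at $\theta^l$, Eq. (21) yields

$$\Delta_{l+1}=(I+t_l\mathcal J_l)\Delta_l+O(M\kappa).\tag{23}$$

*Accumulation.* At right and left links, respectively, Eq. (9) reads

$$\dot r_j=y_j^{-1}a_j-(I+y_j^{-1}\dot y_j)r_j,\qquad \dot y_j=a_jr_j^{-1}-y_j(I+\dot r_jr_j^{-1}).$$

Apart from the new unknown of link $j$, each right side depends only on earlier unknowns. By Lemma 4, every $\mathcal J_l$ is therefore triangular in the above ordering, with diagonal entries $-1$ and other entries at most $M$.

The dimension is polynomial in $d$. Hence one diagonal similarity, with geometrically spaced entries and condition number $2^{{\rm poly}(d)}$, makes all $\mathcal J_l$ have norm at most $2$. Every product of consecutive matrices $I+t_l\mathcal J_l$ thus has norm at most ${\rm e}^6M$. Since $\Delta_1=0$, Eq. (23) gives $|\Delta_{l+1}|\le2^dM\kappa\le\sqrt\kappa$. This closes the induction. ∎

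**Theorem 2** Let $1/\varepsilon\ge2$ be an integer. For every sufficiently large $d$, there is a game with $d$ inputs per player, $n=\Theta(d)$ states, Schur stable $A$, and rational data of ${\rm poly}(d)$ bits, such that the following hold with $K^0=0$:

1. The open-loop gain from $w$ to $S^{1/2}x$ is at most $\varepsilon\gamma$, and $\Pi$ is $(1+\varepsilon)$-regular.
2. The start $K^1=0$, $H^1=J$ is the exact solution of the same game with a state weight $\hat S$ satisfying $(1-\varepsilon)\hat S\le S\le(1+\varepsilon)\hat S$.
3. Every admissible run from this start, under rule P or rule Q and with arbitrary $t_l\in[0,2]$, satisfies
$$\|K^l-K^*\|>\tfrac12\|K^1-K^*\|,\qquad \|(K^l-K^*)\Phi\|_\infty>\tfrac12\|(K^1-K^*)\Phi\|_\infty>1$$
at each of its iterates with $l\le2^d+1$.

**Proof** Take the game of Lemma 7. That lemma gives assertions 1 and 2.

We first show that the iterates stay small. Suppose that $\lambda$ first exceeds $1/32$ at iteration $L+1$ of an admissible run, with $L\le2^d$. For $l\le L+1$, the second diagonal block of $W^l$ is real and invertible on $[0,1]$, and equals $I$ at $0$. Its determinant at every $z_j$ is therefore positive. By (19) and Lemma 8, the chain iterates satisfy $\det y_j^l\ge-M\sqrt\kappa\ge-1$. Lemma 5 gives $L>2^d$, a contradiction.

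Thus $\lambda_l\le1/32$ at all iterates with $l\le2^d+1$. Write $K^l\Phi=W^l-I=\sum_jk_j\varphi_j$. Lemmas 6 and 8 give $\|k_j\|\le10(\Omega/2)^{d-1}$. Use Eq. (18) and $z\varphi_j=(\varphi_j-\kappa^jz)/(1-\kappa^j)$ to compare coefficients. Column $j\le\nu$ of $K^l$ has norm $O(\|k_j\|)$, and the last block of $K^l$ is $\sum_j\kappa^jk_j$. Hence

$$\|K^l\|,\ \|K^l\Phi\|_\infty\le{\rm poly}(d)(\Omega/2)^{d-1}.\tag{24}$$

We next show that the saddle gain is much larger. By Theorem 1, $K^*$ is the limit of an admissible run from the same start. Lemma 8 and Eq. (20) therefore give $W_{K^*}=W(\theta^*)$ and $yhr=a$ for some list $\theta^*$. Lemma 3 bounds $W_{K^*}$ and its inverse by $M$, and hence bounds $h$ by $M$. By (19), $|\theta^*|\le M$.

The expansion leading to Eq. (22) now gives $h=I+O(M\kappa)$ and $y_j^*r_j^*=a_j+O(M\kappa)$. Before the test links, the exact equations $y_jr_j=a_j$ have a solution with $y_j=I-X_j$ at left links, because $EX_j=0$ in the proof of Lemma 4. Its matrices and their inverses are bounded by $M$, and its last right factor is $(I-X)^{-1}$. Solving the perturbed equations in order multiplies the error by at most $M$ at each of $O(d)$ links. Thus $r_\nu^*=(I-X)^{-1}+O(M\kappa)$.

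The $(1,d)$ entry of $(I-X)^{-1}$ is $\Omega^{d-1}$. By (19), the maximum principle, and $\|\Phi\|_\infty\le{\rm poly}(d)$,

$$\|K^*\Phi\|_\infty\ge\Omega^{d-1}-1,\qquad \|K^*\|\ge\Omega^{d-1}/{\rm poly}(d).\tag{25}$$

For large $d$, inequalities (24) and (25) prove assertion 3. ∎

Theorem 2 covers every sequence of step sizes in $[0,2]$, including those chosen with full knowledge of the plant and its solution. Taking $1+\varepsilon\le\chi$ and combining it with Theorem 1 gives the following result.

**Corollary 2** Fix $\chi>1$. For a game, a reference gain, and a start with $\chi$-regular $\Pi$ and $\Pi^1$, consider the least number of steps in which an admissible run of rule Q attains $\|(K^l-K^*)\Phi\|_\infty\le1$. The maximum of this number over all such instances with at most $n$ states is $2^{\Theta(n)}$.

## 6 Conclusions

Averaging Q-functions makes simultaneous policy iteration converge from every stabilizing controller, given a suitable initial Q-function and step sizes. However, no common step sizes in $[0,2]$ that preserve stability make it efficient in the worst case. The obstruction occurs with exact evaluation, on stable plants, and far from the critical attenuation level.

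The lower bound concerns computing the saddle gain; the zero controller already meets the attenuation level in our examples. These examples have widely separated time scales and a growing number of inputs, and the constant in their exponent is very small. The bound does not apply to two-loop methods or to separate step sizes for the two players. It remains to determine the complexity for a fixed number of inputs, and that of the damped Newton method started from $P^1=0$.

## References

Allamigeon X, Benchimol P, Gaubert S, et al., 2018. Log-barrier interior point methods are not strongly polynomial. *SIAM J Appl Algebra Geom*, 2(1):140-178.

Badger K, Huang J, Petrik M, 2025. Convergence of fast policy iteration in Markov games and robust MDPs. arXiv:2508.06661.

Başar T, Bernhard P, 1995. H∞-Optimal Control and Related Minimax Design Problems (2nd Ed.). Birkhäuser, Boston, USA.

Benner P, Byers R, 1998. An exact line search method for solving generalized continuous-time algebraic Riccati equations. *IEEE Trans Autom Contr*, 43(1):101-107.

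Böttcher A, Halwass M, 2013. A Newton method for canonical Wiener–Hopf and spectral factorization of matrix polynomials. *Electron J Linear Algebra*, 26:873-897.

Friedmann O, 2011. An exponential lower bound for the latest deterministic strategy iteration algorithms. arXiv:1106.0778.

Glover K, 1984. All optimal Hankel-norm approximations of linear multivariable systems and their L∞-error bounds. *Int J Contr*, 39(6):1115-1193.

Hewer G, 1971. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans Autom Contr*, 16(4):382-384.

Kiumarsi B, Lewis FL, Jiang ZP, 2017. H∞ control of linear discrete-time systems: off-policy reinforcement learning. *Automatica*, 78:144-152.

Lanzon A, Feng Y, Anderson BDO, et al., 2008. Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method. *IEEE Trans Autom Contr*, 53(10):2280-2291.

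Lee D, 2027. Convergence and divergence of a single-loop policy gradient method for discrete-time H∞ state-feedback control. arXiv:2612.45609.

Li XX, Xi LL, Zha WZ, et al., 2022. Minimax Q-learning design for H∞ control of linear discrete-time systems. *Front Inform Technol Electron Eng*. https://doi.org/10.1631/FITEE.2000446

Luo B, Yang Y, Liu DR, 2021. Policy iteration Q-learning for data-based two-player zero-sum game of linear discrete-time systems. *IEEE Trans Cybern*, 51(7):3630-3640.

Rantzer A, 1996. On the Kalman–Yakubovich–Popov lemma. *Syst Contr Lett*, 28(1):7-10.

Stoorvogel AA, Weeren AJTM, 1994. The discrete-time Riccati equation related to the H∞ control problem. *IEEE Trans Autom Contr*, 39(3):686-691.

Wang Q, 2024. A novel policy iteration algorithm for nonlinear continuous-time H∞ control problem. arXiv:2401.13014.

Wilson GT, 1972. The factorization of matricial spectral densities. *SIAM J Appl Math*, 23(4):420-426.

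Wu HN, Luo B, 2013. Simultaneous policy update algorithms for learning the solution of linear continuous-time H∞ state feedback control. *Inform Sci*, 222:472-485.

Wu JC, Zhu Y, Su HY, 2026. Critic-free policy iteration for continuous-time zero-sum games: a policy-space Riccati approach. arXiv:2609.11564.

Zhang KQ, Yang ZR, Başar T, 2019. Policy optimization provably converges to Nash equilibria in zero-sum linear quadratic games. *Adv Neur Inform Process Syst*, 32.
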